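# The Price of Few Batches in Linear Bandits under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in $\mathbb R^d$ in which the reward law may change with the arm and the round and has only a bounded $p$-th central moment, $p\in(1,2]$. The learner sees its $T$ rewards in $B$ batches. For $p=2$, logarithmically many batches are as good as full adaptivity. We show that this fails for every $p<2$, and we determine the whole trade-off. For $B$ at least polylogarithmic, the minimax regret on the worst action set is

$$\min\Bigl\{T,\ \max\bigl\{d^{3/2-1/p}B^{1/2-1/p},\ d^{1-1/(2p)},\ d^{2-2/p}\bigr\}\,T^{1/p}\Bigr\},$$

up to logarithms and a factor $d^{o(1)}$. Reaching the fully adaptive rate therefore takes about $d$ batches when $3/2\le p<2$, and about $d^{(p-1)/(2-p)}$ when $p\le3/2$. Polynomially many batches remain necessary when the reward laws are stationary and the batch sizes are chosen adaptively. The upper bound uses a design that makes the truncation bias of each batch nearly orthogonal to the total bias of the earlier batches, without estimating either bias accurately.

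## 1. Introduction

Heavy-tailed noise slows online learning, and a basic question is whether it also changes what a learner has to do. With gradient feedback, little changes. AdaGrad is optimal against a fixed comparator (Liu, 2025), and restarted copies of it attain the dimension-free minimax dynamic regret (Aggarwal, 2026). This paper considers the opposite kind of feedback, a noisy value and no gradient. Here heavy tails change the problem qualitatively: the learner must revise its experiment polynomially many times, and we determine how much each revision is worth.

At round $t$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$ and receives a reward with mean $\langle\theta,x_t\rangle$ and $p$-th central moment at most one. The rewards are revealed at the ends of $B$ batches. Write $q=p/(p-1)$ and

$$N_B=\max\bigl\{d^{1+q/2}B^{1-q/2},\ d^{(q+1)/2},\ d^2\bigr\},\qquad M_T(B)=\min\bigl\{T,\ N_B^{1/q}T^{1/p}\bigr\}.\tag{1.1}$$

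With light tails the minimax regret is of order $d\sqrt T$, and $O(\log T)$ or even $O(\log\log T)$ batches attain it up to logarithms (Esfandiari et al., 2021; Ruan et al., 2021). With heavy tails, Tajdini et al. (2025) obtain regret $\widetilde O(d^{3/2-1/p}T^{1/p})$ in $O(\log T)$ phases. They prove a lower bound of order $d^{2-2/p}T^{1/p}$ and conjecture that it is the minimax rate.

**Contributions.**

- *The trade-off.* Theorem 6.1 shows that the minimax regret with $B$ batches is $M_T(B)$, up to logarithms and a factor $d^{o(1)}$, for every $p$ and every $B\ge C\log^3(dT)$. At one end, the upper bound of Tajdini et al. is optimal among learners with polylogarithmically many batches. At the other, their conjectured exponent is correct exactly when $p\ge3/2$, and for $p<2$ it then requires about $d$ batches.
- *Bias cancellation under changing noise.* The algorithm of Theorem 5.1 works on every compact action set. The noise laws may change arbitrarily from round to round, provided that they are fixed in advance.
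- *Stationary rewards.* Theorem 6.2(b) gives the lower bound $\widetilde\Omega(\min\{T,d^{3/2-1/p}B^{3/2-3/p}T^{1/p}\})$ on the Euclidean ball when each arm has a single reward law and batch sizes are adaptive. Polynomially many batches are thus necessary in this model too.

At $p=3/2$, for example, the regret is $d^{5/6}B^{-1/6}T^{2/3}$ for $B\le d$ and $d^{2/3}T^{2/3}$ afterwards. At $p=2$, $N_B$ does not depend on $B$.

**Technical novelty.** Truncating rewards reduces their variance and adds a bias $\varepsilon$ to each mean. Regression can amplify this bias to $\varepsilon\sqrt d$. If the regression biases of $B$ batches were orthogonal, averaging would reduce the error to $\varepsilon\sqrt{d/B}$, and much coarser truncation could be used. The lower bound shows that no greater reduction is possible. The algorithm enforces the orthogonality.

The bias of a regression on a Gaussian design is the gradient of a smoothed, bounded function. Its integral along any path is therefore bounded. We spread each batch along a path that drifts in the direction of the accumulated bias, which forces the new bias to have a small component in that direction.

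The accumulated bias is unknown, so the path is driven by single noisy samples of it. Later batches reuse these samples, which could destroy the martingale property of their noise. We avoid this with an array indexed by batch and by position along the path. The array is executed in the order of the batches and analyzed in the order of the positions.

On a general action set, a point of the path is a probability distribution. Its relative entropy grows only by the information contained in an arm. A determinant argument then repairs the directions in which the design has degenerated.

**Table 1.** Coefficient of $T^{1/p}$, without logarithms and, in the last two rows, a factor $d^{o(1)}$.

| Result | Batches | Upper bound | Lower bound |
|---|---|---|---|
| Shao et al. (2018) | unrestricted | $d$ | |
| Tajdini et al. (2025) | $O(\log T)$ | $d^{3/2-1/p}$ | |
| Tajdini et al. (2025) | unrestricted | | $d^{2-2/p}$ |
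| **Theorem 6.1** | $B$ | $N_B^{1/q}$ | $N_B^{1/q}$ |
| Stationary rewards (Sections 5 and 6) | $B$, adaptive sizes | $N_B^{1/q}$ | $N_{B^3}^{1/q}$ |

## 2. Related Work

**Heavy-tailed bandits.** Bubeck et al. (2013) introduced robust mean estimation into multi-armed bandits. Medina and Yang (2016) and Shao et al. (2018) treated the linear case. Tajdini et al. (2025) is the closest work. We use phased elimination as they do, and their estimator for sets with at most $e^{\sqrt d}$ arms. Hard instances built from rare large observations appear in Bubeck et al. (2013), Tajdini et al. (2025), and Aggarwal (2026).

**Limited adaptivity.** Batched bandits were studied by Perchet et al. (2016) and Gao et al. (2019). Guo et al. (2025) consider heavy tails in the multi-armed and Lipschitz cases. These works concern the dependence of the number of batches on $T$, whereas our obstruction comes from the dimension. Adaptivity also gives polynomial gains in nonlinear ridge bandits (Rajaraman et al., 2024), where weak knowledge of the parameter makes later queries more informative. That phenomenon motivated our algorithm. Our stationary lower bound reveals one hidden vector per batch, following Nemirovski (1994).

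**Bias and geometry.** The factor $\sqrt d$ is familiar from misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). Our calls are randomized multilevel estimators (Rhee and Glynn, 2015), and averaging vectors orthogonal to their running sum is the argument of Blackwell (1956). The distribution-valued path resembles stochastic localization (Eldan, 2013). Determinant maximization and the extraction of a linear Hermite component are taken from the local theory of Banach spaces (Lewis, 1979; Pisier, 1989).

## 3. Problem Setup

Let $d,T\ge2$, and let $\mathcal X\subset\mathbb R^d$ be compact. An *instance* consists of a vector $\theta$ with $|\langle\theta,x\rangle|\le1$ on $\mathcal X$ and laws $P_{t,x}$, measurable in $x$ and fixed before the interaction. For $Y\sim P_{t,x}$ we require

$$\mathbb EY=\langle\theta,x\rangle,\qquad \mathbb E|Y-\langle\theta,x\rangle|^p\le1.$$

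Given the past and $x_t$, the reward at round $t$ has law $P_{t,x_t}$. The instance is *stationary* if these laws do not depend on $t$. The regret is $R_T=\max_{x\in\mathcal X}\sum_t\langle\theta,x-x_t\rangle$.

**Definition 3.1 (Batched learner).** A $B$-batch learner knows $\mathcal X,T,p,B$ and fixes a deterministic partition of the rounds into at most $B$ intervals. Its arms in each interval depend only on its random seed and on the rewards of earlier intervals. A learner with *adaptive sizes* may instead choose the length of each interval when that interval begins.

The minimax regret is $\mathfrak R_T(d,B)=\sup_{\mathcal X}\inf\sup\mathbb ER_T$. The infimum is over $B$-batch learners, and the last supremum is over instances.

We write $\gamma$ for the standard Gaussian measure and $g$ for an independent vector with this law. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the singular values. Projectors are orthogonal.

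**Proposition 3.2 (Standard Gaussian inequalities).**

(a) (Talagrand, 1996.) For every law $\rho$ there is a coupling of $z\sim\gamma$ and $\zeta\sim\rho$ with $\mathbb E\|z-\zeta\|^2\le2\,\mathrm{KL}(\rho\|\gamma)$. In particular, $\|\mathbb E\zeta\|^2\le2\,\mathrm{KL}(\rho\|\gamma)$.

(b) (Gross, 1975.) If $y\sim Q$ and $|\alpha|\le1$, the law of $\alpha y+\sqrt{1-\alpha^2}\,g$ has relative entropy at most $\alpha^2\mathrm{KL}(Q\|\gamma)$ with respect to $\gamma$. This operation multiplies the degree-$i$ Hermite component of $dQ/d\gamma$ by $\alpha^i$.

(c) (Pisier, 1989.) For every norm $\|\cdot\|_K$ on $\mathbb R^d$ and every $f:\mathbb R^d\to\mathbb R^d$, the matrix $H=\mathbb E[f(g)g^\top]$ satisfies $\mathbb E\|Hg\|_K^2\le C\log^2(d+1)\,\mathbb E\|f(g)\|_K^2$.

(d) (Sudakov; see Pisier, 1989.) Points $y_1,\dots,y_n$ at mutual distance at least $R$ satisfy $R\sqrt{\log n}\le C\,\mathbb E\max_i\langle g,y_i\rangle$.

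## 4. Algorithm

Fix $\chi\in(0,1/4]$. From now on, $C$ denotes a constant depending only on $p$ and $\chi$, and $L$ denotes a deterministic quantity at most $C\log^Cd$. Both may change between occurrences. We use $d$ only as an upper bound on the dimension, so we may assume that it exceeds a constant depending on $p$ and $\chi$. Set

$$\bar B=\Bigl\lfloor\frac{B}{C\log^3(dT)}\Bigr\rfloor\ge1,\qquad\omega=d^\chi,\qquad N=\lceil\omega^{2q}N_{\bar B}\rceil,\qquad J=\lceil C\log N\rceil.$$

The algorithm eliminates arms in *phases*. A phase consists of *stages*, each of which halves the logarithm of the number of arms still to be estimated. A stage runs through *levels* of increasingly coarse truncation, and a level consists of *passes*.

A stage receives a number $m\in[\sqrt d,6d]$ and a finite symmetric set $A\ni0$ with $2|A|\le e^m$. Pulling $x\in A$ gives a reward $Y$, with a law depending on $x$ and the round, such that

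$$\mathbb EY=\langle\theta,x\rangle\in[-1,1],\qquad\mathbb E|Y|^p\le v^p\tag{4.1}$$

for a known $v\ge1$. We work in the span of $A$. Let $\|\cdot\|_K$ be the norm with unit ball $K=\operatorname{conv}A$, and let

$$\mathcal H=\{H:\ \mathbb E\|Hg\|_K^2\le1\}.$$

This set of square matrices is compact, convex, and closed under right multiplication by matrices of norm at most one. By (4.1), $\|H^\top\theta\|\le1$ for $H\in\mathcal H$.

The levels are $\ell=0,\dots,\lceil1/(2\chi)\rceil$, with

$$\varepsilon_\ell=\frac1\omega\min\Bigl\{\frac{\omega^\ell}{\sqrt d},\ 1,\ \frac md,\ \sqrt{\bar B/d}\Bigr\},\qquad B_\ell=\lceil d\omega^2\varepsilon_\ell^2\rceil\le\min\{\bar B,d\}.\tag{4.2}$$

A pass at level $\ell$ owns $B_\ell$ consecutive batches, each with $\lceil Lv^qN/B_\ell\rceil$ rounds. The rounds of each batch are allocated in a uniformly random order. Unused rounds pull the element $0$.

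### 4.1 Calls

Write $\varepsilon=\varepsilon_\ell$. Let $\delta_c=2^c\varepsilon$ for $c=0,\dots,\bar c$, where $\delta_{\bar c}$ is the first of these numbers that is at least one. Let $\tau_c=v^q\delta_c^{1-q}$, and let $[y]_\tau$ be $y$ clipped to $[-\tau,\tau]$. Define

$$D_c(y)=[y]_{\tau_c}-[y]_{\tau_{c+1}}\quad(c<\bar c),\qquad D_{\bar c}(y)=[y]_{\tau_{\bar c}}.$$

A *call* at $x$ draws $c$ with probability $\pi_c\propto\delta_c^q$. It pulls $x$ in the next $\lceil Jv^q\delta_c^{-q}\rceil$ rounds of the batch's random order, and averages $D_c$ over the rewards to obtain $\bar D$. It returns $r=3\delta_c/\pi_c$ and a random sign $\sigma$ with mean $[\bar D/(3\delta_c)]_1$. The stage fails if the calls request more than half of any batch.

### 4.2 Samples and sources

A *sample* is a random pair $(a,Q)$, where $a\ge0$ and $Q$ is a probability measure with $dQ/d\gamma\le e^m$. We require that $\mathbb E[Q\mid a]$ have density $1+\phi_a$ with respect to $\gamma$, with $\phi_a$ odd. This implies $|\phi_a|\le1$. Let $\psi=\int y\,dQ(y)$. The *mean* of the sample is $\mathbb E[a\psi]$, and the sample has *scale* $s$ if

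$$\mathbb Ea^2\le s^2,\qquad a\le s\varepsilon_0^{-q/2},\qquad\mathbb E[a^2\psi\psi^\top]\preceq s^2\frac mdI.\tag{4.3}$$

For $\|F\|\le1$, *contracting by $F$* replaces $Q$ by the law of $Fy+(I-FF^\top)^{1/2}g$, where $y\sim Q$. This Markov operator fixes $\gamma$ and commutes with reflection. It therefore gives a sample of the same scale, with mean multiplied by $F$. Mixtures of samples are samples, and multiplying $a$ by a constant multiplies the mean and the scale.

A *source* for a vector $\vartheta$ is a stored supply of unread samples, revealed one at a time. It has scale $s$ and *bias* $\beta$ if, given everything revealed so far, the next sample has scale $s$ and mean $\vartheta+u$, where $\mathbb E\sup\|u\|^2\le\beta^2$. The supremum is over all uses of the source.

Level $\ell$ will produce a known invertible matrix $U_\ell$ and a source for $U_\ell^\top\theta$, with

$$\|U_\ell^{-1}H\|_1\le1\qquad\text{for all }H\in\mathcal H.\tag{4.4}$$

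### 4.3 One pass

A pass receives $H\in\mathcal H$ and $k\in[1,d]$. Its target is $\vartheta=kH^\top\theta$. By (4.4), $kU_{\ell-1}^{-1}H$ has at most $k$ singular values above one. Hence there are a projector $\Pi$ of corank at most $k$ and a matrix $G$ with

$$\|G\|\le1,\qquad GU_{\ell-1}^\top\theta=\Pi\vartheta,\tag{4.5}$$

namely $G=(kU_{\ell-1}^{-1}H\Pi)^\top$. At level $0$ we set $\Pi=I$.

Let $\mathcal D=\{\zeta:\|H\zeta\|_K\le2\}$, so that $\gamma(\mathcal D)\ge3/4$. For $\zeta\in\mathcal D$, fix measurably a law $\nu_\zeta$ on $A$ with mean $H\zeta/4$ and all atoms at least $e^{-m}$. An equal mixture of the uniform law and a law with mean $H\zeta/2$ has these properties.

A *state* is a law $\rho$ on $\mathcal D$ with bounded density $d\rho/d\gamma$ and $\mathrm{KL}(\rho\|\gamma)\le k$. The initial state is $\rho^\circ=\gamma(\cdot\mid\mathcal D)$. For each state, fix a coupling $(z,\zeta)$ from Proposition 3.2(a), and draw $X\sim\nu_\zeta$. Define

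$$M=\mathbb E[z\zeta^\top],\qquad\psi_X=\mathbb E[z\mid X].$$

Let $P$ project onto the orthogonal complement of the span of:

1. the range of $M(I-\Pi)$;
2. the vector $\mathbb E[z\log(d\rho/d\gamma)(\zeta)]$;
3. the left singular vectors of $M-I$ with singular value above one;
4. the eigenvectors of $\mathbb E[\psi_X\psi_X^\top]$ with eigenvalue above $2m/k$.

To take a *direct sample* at $\rho$, draw $X$ and make a call at $X$. Set $a=4kr$, let $Q$ be the conditional law of $z$ given $X$, reflected if $\sigma=-1$, and contract by $P$.

Finally, let $\xi\in[-1/2,1/2]$ be the finitely supported random variable of Lemma 5.3.

> **Algorithm 1 (One pass).**
>
> 1. Set $\rho_{j,1}=\rho^\circ$ for $j=1,\dots,B_\ell$. At level $0$, keep this state for all $n\le N$ and skip step 2.
> 2. Let $s=Ld\varepsilon_{\ell-1}^{1-q/2}$ be a common scale of the direct samples and the source of level $\ell-1$. Set $h=s^{-1}\sqrt{k/(Nm)}$. For $n=1,\dots,N$:
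>    - Draw $i$ uniformly from $\{1,\dots,B_\ell\}$, and draw a fresh $\xi$.
>    - With probability $1/2$, take a direct sample at $\rho_{i,n}$ from batch $i$. Otherwise reveal a sample of the source, contract it by $-P_{i,n}M_{i,n}G/2$, and double its magnitude $a$. Call the result $(a,Q)$.
>    - For $j\le i$, set $\rho_{j,n+1}=\rho_{j,n}$.
>    - For $j>i$, contract $Q$ by $ha\xi P_{j,n}$. In the coupling of $\rho_{j,n}$, replace the law of $z$ by this measure and keep the law of $\zeta$ given $z$. Let $\rho_{j,n+1}$ be the resulting law of $\zeta$. If its relative entropy exceeds $k$, reset it to $\rho^\circ$.
> 3. Store $N\lceil\log_2(2d)\rceil$ further direct samples unread. Each uses an independent uniform pair $(j,n)$, the state $\rho_{j,n}$, and batch $j$.

Here $P_{j,n}$ and $M_{j,n}$ are the matrices of $\rho_{j,n}$. All states $\rho_{j,1},\dots,\rho_{j,N}$ depend only on the seed, the previous level, and batches $i<j$. Every call to batch $j$ can therefore be planned before that batch starts. The analysis reveals the same randomness in the order written above.

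### 4.4 Levels, stages, and phases

*A level.* Start with a matrix $U\in\mathcal H$ of maximal absolute determinant. With $s_i$ denoting singular values, define

$$\Psi_U(k)=\max_{H\in\mathcal H}\sum_i\log\bigl(1+k\,s_i(U^{-1}H)\bigr).$$

Go through $k=d,d/2,d/4,\dots$, ending with the first $k\le1/d$. Choose $H$ attaining $\Psi_U(k)$. If $k\ge1$, run a pass and let $\Pi'$ be the projector of Proposition 5.4. Otherwise let $\Pi'=I$. Choose an orthogonal $O$ such that $U^{-1}H\Pi'O\succeq0$, and update

$$U\leftarrow U+kH\Pi'O.\tag{4.6}$$

At the end, set $U_\ell=C\log^2(d)\,U$. Lemma 5.5 combines the stored samples into a source for $U_\ell^\top\theta$.

*A stage.* Let $U$ be the matrix of the last level and $R=C\log(d)/\sqrt m$. Take a maximal $R$-separated subset of $A$ in the norm $\|U^{-1}\cdot\|$, and add its negatives and $0$ to obtain $A'$. For $x\in A$, let $x'$ be a nearest point of $A'$. Reveal $N$ samples of the last source and split them into $\lceil Cm\rceil$ nearly equal groups. Estimate $\langle\theta,x-x'\rangle$ by the median of the group averages of $a\langle\psi,U^{-1}(x-x')\rangle$. The next stage receives $A'$ and $m/2$.

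*A phase.* For $\Delta=2,1,1/2,\dots$, estimate the means of the active arms, up to a common shift, to accuracy $\Delta/8$. Section 5.4 obtains these estimates from the stages. Keep the arms whose estimate is within $\Delta/4$ of the largest.

## 5. Upper Bounds

**Theorem 5.1 (Regret with $B$ batches).** For every $p\in(1,2]$ and $\chi\in(0,1/4]$ there is a constant $C$ with the following property. If $B\ge C\log^3(dT)$, the algorithm of Section 4 is a $B$-batch learner, and on every instance

$$\mathbb ER_T\le Cd^{3\chi}\log^2(dT)\,M_T(B).$$

The proof is completed in Section 5.4. For the analysis, a call that would overdraw a batch is answered with fresh rewards from rounds sampled with replacement among the unused ones, and those rounds stay unused. This modified process agrees with the algorithm unless the stage fails.

### 5.1 Calls and linear response

**Lemma 5.2 (Calls).** Each round $t$ of a batch has a fixed function $b_t:A\to[-\varepsilon,\varepsilon]$ with the following property. Let $b$ be the average of $b_t$ over the unused rounds. Then $b$ is a martingale, and given the past, a call at $x$ satisfies

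$$|\mathbb E[r\sigma]-\langle\theta,x\rangle-b(x)|\le N^{-10}.$$

The law of $r$ does not depend on $x$, with $\mathbb Er^2\le L\varepsilon^{2-q}$ and $r\le C\varepsilon^{1-q}$. A call uses at most $Lv^q\varepsilon^{-q}$ rounds, and at most $Lv^q$ in expectation.

**Lemma 5.3 (Linear response).** There is a finitely supported $\xi\in[-1/2,1/2]$ with the following property. Let $(a,Q)$ be a sample with mean $w$ and $ha\le1$, and let $Q'$ be its contraction by $ha\xi I$, with $\xi$ independent. Then

$$\mathbb E\frac{dQ'}{d\gamma}(z)=1+\frac h{2J}\langle w,z\rangle+\mathrm{err}(z),\qquad\|\mathrm{err}\|_{L^2(\gamma)}\le N^{-10}.$$

Both lemmas adapt established arguments and are proved in Appendix A.

### 5.2 Bias cancellation

**Proposition 5.4 (One pass).** Suppose that the source of level $\ell-1$ has scale $Ld\varepsilon_{\ell-1}^{1-q/2}$ and bias $\beta$, and take $\beta=0$ if $\ell=0$. Then a pass yields a known projector $\Pi'$ of corank at most $64k$ and a source for $\Pi'\vartheta$. This source has scale $Ld\varepsilon_\ell^{1-q/2}$ and bias $L(\beta+\sqrt m/\omega)$.

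**Proof.** Write $\varepsilon=\varepsilon_\ell$.

*Direct samples.* The coordinates of $z$ are orthonormal in $L^2$, so Bessel's inequality gives $\|M-I\|_F^2\le\mathbb E\|\zeta-z\|^2\le2k$. The law of $z$ given $X$ has density at most $e^m$, so $\|\psi_X\|^2\le2m$. The four subspaces defining $P$ therefore have dimensions at most $k$, $1$, $2k$, and $k$. Consequently,

$$PM=PM\Pi,\qquad\|PM\|\le2,\qquad\|PM-I\|_F\le4\sqrt k,\qquad P\,\mathbb E[\psi_X\psi_X^\top]P\preceq\frac{2m}kI.\tag{5.1}$$

Given $r$, the vector $\sigma z$ has density $1+(f(y)-f(-y))/2$, where $f(y)=\mathbb E[\sigma\mid z=y,r]$. Thus a direct sample meets the definition of a sample. Lemma 5.2 and the last part of (5.1) show that it has scale $Ld\varepsilon^{1-q/2}$.

For $b:A\to[-\varepsilon,\varepsilon]$, let $e(\rho,b)=4k\,\mathbb E[z\,b(X)]$. The mean of a direct sample is $PM\vartheta+Pe(\rho,b)$, up to a vector of norm at most one. Since $e(\rho,b)=4k\,\mathbb E[\psi_Xb(X)]$, the Cauchy–Schwarz inequality gives

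$$\|Pe(\rho,b)\|\le6\varepsilon\sqrt{km}\le6\sqrt{B_\ell m}/\omega.\tag{5.2}$$

At level $0$ we have $B_0=1$, so (5.2) already gives (5.6) below. Until that point, assume $\ell\ge1$.

*The expected update.* Condition on the past before step $n$, and drop the index $n$. Let $b_j$ be the current bias function of batch $j$, let $e_j=e(\rho_j,b_j)$, and let $u$ be the current error of the source. By (4.5) and $P_iM_i=P_iM_i\Pi$, the two contributions of $\vartheta$ cancel. Given $i$, the sample in step 2 therefore has mean $w_i/2$, where

$$w_i=P_ie_i-u_i,\qquad\|u_i\|\le2\|u\|+1.$$

It has scale $2s$, and $m\ge\sqrt d$ gives

$$ha\le2\bigl(\omega^qd^{1+q/2}/(Nm)\bigr)^{1/2}\le2\omega^{-q/2}\le1.$$

Put $\lambda=h/(4J)$ and $W_j=B_\ell^{-1}\sum_{i<j}w_i$. Leaving a state unchanged corresponds to keeping $z\sim\gamma$. By Lemma 5.3, the law of $z$ used to update $\rho_j$ has expected density

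$$1+\lambda\langle P_jW_j,z\rangle+\mathrm{err}(z).\tag{5.3}$$

*Resets.* Let $\rho'$ be the update of $\rho=\rho_j$ before a possible reset. Then

$$\mathrm{KL}(\rho'\|\gamma)=\mathrm{KL}(\rho'\|\rho)+\int\log\frac{d\rho}{d\gamma}\,d\rho'.$$

By data processing and Proposition 3.2(b), the first term has expectation at most $m\,\mathbb E(ha\xi)^2\le k/N$.

We evaluate the second term with (5.3). The constant contributes $\mathrm{KL}(\rho\|\gamma)$, and the linear part contributes zero by item 2 in the definition of $P$. Each update multiplies the density by at most $e^m$, so $\|\log(d\rho/d\gamma)\|_{L^2(\rho)}\le2+Nm$. The error therefore contributes at most $1/N$.

The expected total increase of relative entropy is thus at most $2k$. The initial value is at most $1/2$, and each reset removes at least $k/2$. Hence the expected number of resets of $\rho_j$ is at most $5$.

*Orthogonality.* Consider the potential

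$$\Phi_j=4k\int\mathbb E_{X\sim\nu_\zeta}[b_j(X)]\,d\rho_j(\zeta),\qquad|\Phi_j|\le4k\varepsilon.$$

If $i=j$, the state is unchanged and $b_j$ makes a martingale step. If $i<j$, only the state changes. If $i>j$, neither changes. By (5.3), the expected increment of $\Phi_j$ before a reset is $\lambda\langle P_je_j,W_j\rangle$, up to $4k\varepsilon N^{-10}$. A reset changes $\Phi_j$ by at most $8k\varepsilon$.

Write $\bar{\mathbb E}$ for expectation combined with averaging over $n$. Telescoping gives

$$\bar{\mathbb E}\langle P_je_j,W_j\rangle\le\frac{50k\varepsilon}{\lambda N}\le L\varepsilon s\sqrt{\frac{dm}N}\le L\frac m{\omega^2}\Bigl(\frac{\omega^{2q}y^{4-q}d^3}{mN}\Bigr)^{1/2},$$

where $y=\omega\varepsilon$ and we used $\varepsilon_{\ell-1}\ge\varepsilon/\omega$. By (4.2), $d^{-1/2}\le y\le1$ and $m\ge dy$. Therefore

$$y^{4-q}d^3/m\le y^{3-q}d^2\le\max\{d^2,d^{(q+1)/2}\},\tag{5.4}$$

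and the choice of $N$ gives

$$\bar{\mathbb E}\langle P_je_j,W_j\rangle\le Lm/\omega^2.\tag{5.5}$$

*Summing over batches.* Let $S_j=B_\ell^{-1}\sum_{i\le j}P_ie_i$. Expanding the square and substituting $P_ie_i=w_i+u_i$ gives the identity

$$\|S_j\|^2=\frac1{B_\ell^2}\sum_{i\le j}\|P_ie_i\|^2+\frac2{B_\ell}\sum_{i\le j}\langle P_ie_i,W_i\rangle+\frac2{B_\ell}\sum_{i<j}\langle S_j-S_i,u_i\rangle.$$

Let $S_*^2=\max_j\bar{\mathbb E}\|S_j\|^2$. By (5.2), (5.5), and Cauchy–Schwarz, $S_*^2\le Lm/\omega^2+4S_*(2\beta+1)$. Since $\sqrt m\ge\omega$,

$$\bigl(\bar{\mathbb E}\|S_{B_\ell}\|^2\bigr)^{1/2}\le L(\beta+\sqrt m/\omega).\tag{5.6}$$

*The stored samples.* Let $\bar M$ be the average of $P_{j,n}M_{j,n}$ over $(j,n)$. Up to a vector of norm at most one, the next stored sample has mean

$$\bar M\vartheta+\operatorname{avg}_{j,n}P_{j,n}\,e(\rho_{j,n},b_j^{\rm now}),$$

where $b_j^{\rm now}$ averages over the rounds that are still unused. With $b_j$ evaluated at step $n$ instead, the second term is the average of $S_{B_\ell}$ over $n$, which (5.6) bounds.

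To bound the difference, fix $(j,n)$ and condition on the past before step $n$. The vectors $P_{j,n}e(\rho_{j,n},b_t)$ are now fixed and satisfy (5.2). Their average over the unused rounds is a martingale as rounds are removed in random order. At least $N/B_\ell\ge B_\ell$ rounds always remain, so its variance is at most $36m/\omega^2$. By Doob's inequality, its largest deviation has $L^2$ norm at most $12\sqrt m/\omega$. The stored samples thus form a source for $\bar M\vartheta$ with the claimed scale and bias.

Finally, $\|\bar M-I\|_F\le4\sqrt k$ by (5.1), so at most $64k$ singular values of $\bar M$ are below $1/2$. Let $\Pi'$ project onto the other right singular vectors. Then $\Pi'=2F\bar M$ for a known $F$ with $\|F\|\le1$. Contracting by $F$ and doubling the magnitude gives the required source. ∎

### 5.3 Recovering the lost directions

**Lemma 5.5 (One level).** Every level satisfies (4.4) and has a source for $U_\ell^\top\theta$ with scale $Ld\varepsilon_\ell^{1-q/2}$ and bias $L\sqrt m/\omega$.

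**Proof.** Optimality of the initial determinant gives $\operatorname{tr}(U^{-1}H)\le d$ on $\mathcal H$. By rotation, $\|U^{-1}H\|_1\le d$. This remains true after (4.6), which multiplies $U$ on the right by a matrix that is $\succeq I$.

By rotation and Weyl's inequality $|\det(I+F)|\le\prod_i(1+s_i(F))$,

$$\Psi_U(k)=\max_{H\in\mathcal H}\log\frac{|\det(U+kH)|}{|\det U|}.$$

Let $U^+=U+kH\Pi'O$. The singular values of $kU^{-1}H$ are at most $d^2$, and $\Pi'$ has corank at most $64k$. Interlacing gives

$$\log\frac{|\det U^+|}{|\det U|}\ge\Psi_U(k)-64k\log(1+d^2).$$

For every $H'\in\mathcal H$, the matrix $U^++kH'$ belongs to $U+2k\mathcal H$. Also $\Psi_U(k)\ge\Psi_U(2k)/2$ by concavity of the logarithm. Hence

$$\frac{\Psi_{U^+}(k)}k\le\frac{\Psi_U(2k)}{2k}+64\log(1+d^2).$$

Initially $\Psi_U(2d)/(2d)\le\log(1+2d^2)$, and there are $O(\log d)$ updates. At the end, $\Psi_U(k)/k\le C\log^2d$ with $k\le1/d$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $\|U^{-1}H\|_1\le C\log^2d$ on $\mathcal H$. This proves (4.4).

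By (4.6), $U^\top\theta$ is the sum of the vectors $O^\top\Pi'\vartheta$ of the passes, plus the initial term and the terms with $k<1$. These additional terms have total norm at most $3$. To obtain a sample, choose a pass uniformly and contract its next sample by $O^\top$. Then multiply the magnitude by the number of passes and by the factor $C\log^2d$ in $U_\ell$.

The resulting source has the stated scale and bias $\beta_\ell\le L(\beta_{\ell-1}+\sqrt m/\omega)$. The number of levels depends only on $\chi$, so induction gives $\beta_\ell\le L\sqrt m/\omega$. ∎

### 5.4 Proof of Theorem 5.1

*The batches are long enough.* The number of rounds requested from a batch is a sum of independent terms with total mean at most $Lv^qN/B_\ell$. Each term is also at most $Lv^qN/B_\ell$, because

$$B_\ell\varepsilon_\ell^{-q}\le2d\omega^2\varepsilon_0^{2-q}=2\omega^qd^{q/2}\le N.$$

By Bernstein's inequality, a sufficiently large factor $L$ in the batch length makes the probability of any overdraw in the stage at most $1/d$.

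*One stage.* Let $X(g)\in A$ maximize $\langle g,U^{-1}x\rangle$. By Proposition 3.2(c), $H=\mathbb E[X(g)g^\top]$ belongs to $C\log(d)\,\mathcal H$. Thus (4.4) gives

$$\mathbb E\max_{x\in A}\langle g,U^{-1}x\rangle=\operatorname{tr}(U^{-1}H)\le C\log d.$$

By Proposition 3.2(d), the separated subset has at most $e^{m/4}$ points when the constant in $R$ is large. Hence $2|A'|\le e^{m/2}$.

Fix $x\in A$. The variable $a\langle\psi,U^{-1}(x-x')\rangle$ has conditional mean within $R\sup\|u\|$ of $\langle\theta,x-x'\rangle$. By Lemma 5.5, this bound has $L^2$ norm at most $L/\omega$, and it is the same for all $x$.

Let $\varepsilon$ be the resolution of the last level. By (4.3), the variable has conditional variance at most $Ld\varepsilon^{2-q}$. The martingale part of a group average therefore has conditional variance at most

$$Ldm\varepsilon^{2-q}/N\le L/\omega.$$

Indeed, with $y=\omega\varepsilon$ we have $dmy^{2-q}\le6N_{\bar B}$. If $y=m/d$, this follows from (5.4). If $y=1$ or $y=\sqrt{\bar B/d}$, it follows from $m\le6d$ and (1.1).

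By conditional Chebyshev bounds, each group has martingale error at most $L/\sqrt\omega$ with probability at least $3/4$. By Azuma's inequality, a majority of the groups do, except with probability $e^{-2m}$. Take a union bound over $A$, and apply Markov's inequality to $R\sup\|u\|$. For large $d$, all estimates of the stage have error at most $\log^{-2}d$ with probability at least $1-\log^{-2}d$.

*All stages.* Starting from $m=6d$, we reach $m<\sqrt d$ after $O(\log d)$ stages. For the remaining set we use the estimator of Tajdini et al. (2025). Draw $X$ from a design whose second moment $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le d$ on this set (Kiefer and Wolfowitz, 1960). Then $x^\top\Sigma^{-1}XY$ has mean $\langle\theta,x\rangle$ and $L^p$ norm at most $v\sqrt d$.

An average of $n$ independent such variables has $L^p$ error at most $4v\sqrt d\,n^{-1/q}$ (von Bahr and Esseen, 1965). Medians of $C\sqrt d$ averages therefore estimate all remaining means to accuracy $1/32$, with probability at least $0.9$, in one batch of $Cv^qd^{(q+1)/2}$ rounds. Adding the estimates of all stages gives accuracy $1/16$ on the original set $A$, with probability at least $3/4$.

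*Phases.* Replace $\mathcal X$ by a finite $1/T$-net in the norm of $\operatorname{conv}(\pm\mathcal X)$, which costs regret at most one. Suppose that all active arms have gap at most $\Delta$, and fix an active $x_0$.

To pull $(x-x_0)/\Delta$, toss a fair coin. Either play $x$ and report $2Y/\Delta$, or play $x_0$ and report $-2Y/\Delta$. Negatives are pulled by changing the sign. These vectors satisfy (4.1) with $v=4/\Delta$.

Let $A$ be a symmetric $1/16$-net of them, containing $0$, in the norm of their convex hull. A volume bound allows $2|A|\le e^{6d}$. The stages then estimate every $\langle\theta,x-x_0\rangle$ to accuracy $\Delta/8$. Run $C\log T$ independent copies side by side, merging their corresponding batches, and take medians. The failure probability of the phase is then at most $T^{-2}$. On success, the optimal arm survives and all surviving gaps are at most $\Delta/2$.

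All batch lengths are deterministic. There are $O(\log T)$ phases before the horizon, each with at most $C\bar B\log^2d$ batches, so at most $B$ batches are used. A phase lasts at most $n_*\Delta^{-q}$ rounds, where $n_*=LN\log T$. Therefore

$$\mathbb ER_T\le C+\sum_\Delta\Delta\min\{T,n_*\Delta^{-q}\}\le Cn_*^{1/q}T^{1/p}.$$

Finally, $N_{\bar B}^{1/q}\le C\log^{3/2}(dT)N_B^{1/q}$, $L\omega^2\le Cd^{3\chi}$, and $R_T\le2T$. ∎

## 6. Lower Bounds

**Theorem 6.1 (Minimax regret).** For every $p\in(1,2]$ and $\eta>0$ there is a constant $C$ such that, for all $d,T\ge2$ and $B\ge C\log^3(dT)$,

$$\frac{M_T(B)}{C\log(dT)}\le\mathfrak R_T(d,B)\le Cd^\eta\log^2(dT)\,M_T(B).$$

The lower bound holds for every $B\ge1$.

It combines two constructions. The first gives the first and third terms of $N_B$, and the second gives the middle term. Both use arms and parameters in the Euclidean unit ball. Define

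$$F_T(b)=\min\Bigl\{T,\ \bigl(d^2\max\{1,d/b\}^{q/2-1}\bigr)^{1/q}T^{1/p}\Bigr\}.$$

**Theorem 6.2 (Lower bound from few batches).** Let $\mathcal X$ be the Euclidean unit ball.

(a) Every $B$-batch learner has $\mathbb ER_T\ge F_T(B)/(C\sqrt{\log(dT)})$ on some instance.

(b) Every $B$-batch learner with adaptive sizes has $\mathbb ER_T\ge F_T(B^3)/(C\sqrt{\log(dT)})$ on some stationary instance.

**Proof.** We may assume $B\le T$. Let $b=B$ in (a) and $b=B^3$ in (b). For a large numerical constant $C_1$, set

$$\kappa=C_1\sqrt{\log(dT)\min\{1,b/d\}},\qquad\Delta=\min\Bigl\{\frac1{3C_1\sqrt{\log(dT)}},\ \Bigl(\frac{d^2}{100\cdot3^q\kappa^{q-2}T}\Bigr)^{1/q}\Bigr\}.$$

Let $\varepsilon=\kappa\Delta$ and $\pi=(3\varepsilon)^q\le1$. Draw independently

$$\theta\sim\mathcal N(0,\Delta^2I/d),\qquad\xi_1,\dots,\xi_B\sim\mathcal N(0,100B\Delta^2I/d),$$

and put $a_j=\theta+\xi_j$.

A *reward with decoy $c$* at $x$ is

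$$Y=c+\frac\iota\pi\bigl(\langle\theta,x\rangle+\varepsilon Z-c\bigr),\tag{6.1}$$

where $\iota\sim\mathrm{Bernoulli}(\pi)$ and $Z\sim\mathcal N(0,1)$ are fresh and independent. Its mean is $\langle\theta,x\rangle$. If $|c-\langle\theta,x\rangle|\le\varepsilon$, its centered $L^p$ norm is at most $3\varepsilon\pi^{-1/q}=1$. The actual instance uses (6.1) when this condition holds, and the deterministic reward $\langle\theta,x\rangle$ otherwise.

We compare it with an ideal experiment that always uses (6.1), with a decoy in batch $j$ that depends only on $x$ and $a_1,\dots,a_j$. There are three cases.

- If $b>d$, both decoys are zero. The experiments agree when $\|\theta\|\le\varepsilon$.
- In (a) with $b\le d$, both decoys in batch $j$ are $\langle a_j,x\rangle$. This defines laws $P_{t,x}$ because the batches are fixed in advance. The experiments agree at $x$ when $|\langle\xi_j,x\rangle|\le\varepsilon$.
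- In (b) with $b\le d$, set $c_{B+1}(x)=\langle\theta,x\rangle$. Going backwards, let $c_i(x)=\langle a_i,x\rangle$ if this number is within $\varepsilon/B$ of $c_{i+1}(x)$, and let $c_i(x)=c_{i+1}(x)$ otherwise. The actual decoy is $c_1(x)$, which is stationary and within $\varepsilon$ of the mean. The ideal decoy in batch $j$ runs the same recursion from $c_j(x)=\langle a_j,x\rangle$. The two agree when $|\langle\xi_i,x\rangle|\le\varepsilon/(2B)$ for all $i\ge j$.

In the ideal experiment, the arms of batch $j$ are independent of $\xi_j,\dots,\xi_B$. In the last two cases, each threshold is at least $(C_1/20)\sqrt{\log(dT)}$ standard deviations. Apply Gaussian tail bounds to these events and Markov's inequality to $\|\theta\|^2$. For large $C_1$, with probability at least $1-10^{-4}$, the coupled experiments agree throughout and $\|\theta\|\le1$.

It remains to analyze the ideal experiment. Reveal the seed, all $a_j$, all $\iota_t$, and the values $\langle\theta,x_t\rangle+\varepsilon Z_t$ with $\iota_t=1$. These determine all the arms played. Given them, $\theta$ is Gaussian with precision $dI/\Delta^2+V$, where

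$$V=\frac d{100\Delta^2}I+\varepsilon^{-2}\sum_t\iota_tx_tx_t^\top.$$

The trace of the covariance has decreased by at most $(\Delta^2/d)^2\operatorname{tr}V$. The posterior mean $\bar\theta$ therefore satisfies

$$\mathbb E\|\bar\theta\|^2\le\frac{\Delta^2}{100}+\frac{\Delta^4T\pi}{d^2\varepsilon^2}\le\frac{\Delta^2}{50}.$$

Hence $\mathbb E\langle\theta,x_t\rangle\le\Delta/\sqrt{50}$. On the other hand, $\mathbb E\|\theta\|^2=\Delta^2$ and $\mathbb E\|\theta\|^4\le3\Delta^4$, so Hölder's inequality gives $\mathbb E\|\theta\|\ge\Delta/\sqrt3$. The expected regret in the ideal experiment is at least $0.43\Delta T$.

Since $0\le R_T\le2T\|\theta\|$, the exceptional event accounts for at most $0.02\Delta T$ by Cauchy–Schwarz. Some realization of $(\theta,\xi_1,\dots,\xi_B)$ with $\|\theta\|\le1$ thus gives an actual instance with expected regret at least $0.4\Delta T$. Substituting $\Delta$ proves both parts. ∎

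**Lemma 6.3 (Lower bound from a random code).** For all sufficiently large $d$, there is a finite set of unit vectors on which every learner, with any number of batches, satisfies

$$\mathbb ER_T\ge\frac{\min\{T,\ d^{(q+1)/(2q)}T^{1/p}\}}{C\log d}$$

on some stationary instance.

The proof is in Appendix B.

**Proof of Theorem 6.1.** The upper bound is Theorem 5.1 with $3\chi\le\eta$. The lower bound is the larger of the bounds in Theorem 6.2(a) and Lemma 6.3. For bounded $d$, Theorem 6.2(a) suffices. ∎

## 7. Conclusion

With value feedback and a finite $p$-th moment, $B$ batches reduce the minimax regret by the factor $B^{1/p-1/2}$ until the fully adaptive rate is reached. For $p<2$ this happens at $B^*=\min\{d,d^{(p-1)/(2-p)}\}$. For stationary rewards, our bounds place the necessary number of batches between $(B^*)^{1/3}$ and $B^*$, and the exact exponent remains open.

The algorithm uses $p$ and the moment bound, is not computationally efficient, and loses a factor $d^{o(1)}$. It allows the noise laws to change but keeps $\theta$ fixed. Dynamic regret with a moving parameter would require the passes to run simultaneously, which our analysis does not cover.

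## Appendix A. Proofs of Lemmas 5.2 and 5.3

**Proof of Lemma 5.2.** The thresholds satisfy $v^p\tau_c^{1-p}=\delta_c$. By (4.1),

$$\mathbb E|Y-[Y]_{\tau_c}|\le\delta_c,\qquad|\mathbb ED_c(Y)|\le2\delta_c,\qquad|D_c(Y)|\le\tau_c,\qquad\mathbb ED_c(Y)^2\le\delta_c\tau_c.$$

Define $b_t(x)=\mathbb E[Y]_{\tau_0}-\langle\theta,x\rangle$, where $Y$ is the reward of $x$ at round $t$. Then $|b_t|\le\varepsilon$. Removing uniformly chosen rounds preserves the expectation of the average, so $b$ is a martingale.

Given $c$ and the chosen rounds, $\bar D$ averages at least $J\tau_c/\delta_c$ independent terms. Bernstein's inequality gives

$$\Pr\bigl(|\bar D|>(2+y)\delta_c\bigr)\le2e^{-Jy/4}\qquad(y\ge1).$$

Clipping $\bar D$ at $3\delta_c$ therefore changes $\mathbb E[r\sigma]$ by at most $Ce^{-J/4}\le N^{-10}$ in total. Without this clipping, the factors $\pi_c$ cancel and $\sum_cD_c(y)=[y]_{\tau_0}$, so the mean is $\langle\theta,x\rangle+b(x)$.

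Finally, $1\le\sum_c\delta_c^q\le C$ and $\bar c\le L$. Hence $r\le C\delta_c^{1-q}$ and $\mathbb Er^2\le C\sum_c\delta_c^{2-q}\le L\varepsilon^{2-q}$. The bounds on the number of rounds follow from $\pi_c\le\delta_c^q$. ∎

**Proof of Lemma 5.3.** This is the device used in the proof of Pisier's inequality. Bernstein's inequality for polynomials gives $|f'(0)|\le2J\max_{|x|\le1/2}|f(x)|$ for $\deg f\le J$. By separation in this finite-dimensional space, there are finitely many $x_i\in[-1/2,1/2]$ and weights with $\sum_i|c_i|\le1$ such that $f'(0)/(2J)=\sum_ic_if(x_i)$ for all these $f$.

Let $\xi=\operatorname{sgn}(c_i)x_i$ with probability $|c_i|$, and let $\xi=0$ otherwise. Then $\mathbb E\xi=1/(2J)$ and $\mathbb E\xi^i=0$ for odd $i$ with $3\le i\le J$.

Condition on $a$, and expand $\phi_a=\sum_{i\text{ odd}}\phi_{a,i}$ into Hermite components. The linear component is $\langle\mathbb E[\psi\mid a],z\rangle$. By Proposition 3.2(b), the expected density of $Q'$ is

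$$1+\sum_{i\text{ odd}}(ha)^i\,\mathbb E[\xi^i]\,\phi_{a,i}.$$

The terms with $3\le i\le J$ vanish. The terms with $i>J$ are orthogonal and have total $L^2$ norm at most $2^{-J}$. Averaging over $a$ proves the claim. ∎

## Appendix B. Proof of Lemma 6.3

Let $n=\lceil e^{\sqrt d}\rceil$, $k=\lfloor c\sqrt d/\log d\rfloor$, and $R=C_1\sqrt{\log d}$. Here $C_1$ is large and $c$ is small, depending on $p$.

*The code.* Draw $n$ independent uniform points of $\{\pm d^{-1/2}\}^d$. With positive probability, both of the following hold.

1. Distinct points have inner product at most $1/2$.
2. For every signed sum $w$ of $k$ distinct points, at most $6ne^{-kR^2/32}+11d$ points $x$ satisfy $\langle w,x\rangle\ge kR/\sqrt d$.

The first follows from Hoeffding's inequality and a union bound. For the second, there are at most $e^{2d}$ signed sums. The coordinates of each are independent and satisfy $\mathbb E\exp(dw_i^2/(4k))\le\sqrt2$, so $\|w\|^2\le16k$ except with probability $e^{-3d}$. Given such a sum, each other point passes the threshold independently with probability at most $e^{-kR^2/32}$. By the Chernoff bound, the count exceeds the stated value with probability at most $2^{-10d}$.

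Fix a code with both properties as the action set.

*The instance.* Let $x^*$ be a uniform arm, and set

$$\Delta^q=\min\Bigl\{1,\ \frac{kd^{q/2}}{20TR^q}\Bigr\},\qquad\theta=\frac\Delta2x^*,\qquad\pi(x)=\bigl(\Delta|\langle x,x^*\rangle|\bigr)^q.$$

With independent uniform $V_t\in[0,1]$, the reward is $\langle\theta,x\rangle\mathbf 1\{V_t\le\pi(x)\}/\pi(x)$, and it is zero if $\pi(x)=0$. Its $L^p$ norm is at most $1/2$, so its $p$-th central moment is at most one.

*Counting runs.* A *discovery* is the first nonzero reward of an arm. Discoveries occur only in rounds with $V_t\le\Delta^q$. With probability at least $0.95$, there are at most $20d^{(q+1)/2}$ such rounds.

Fix the seed and a sequence $V_{1:T}$ with this property. Up to the $2k$-th discovery, or up to round $T$ if there are fewer, the run is determined by the times of the discoveries and their inner products with $x^*$. Indeed, later rewards of a discovered arm can be computed from these data, and all other rewards are zero. Inner products take at most $d+1$ values. Hence there are at most $d^{C_2k}$ such runs, with $C_2$ depending only on $p$.

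Call $x^*$ *exposed* by a run if it is discovered in that run, or if $|\langle x,x^*\rangle|\ge R/\sqrt d$ for at least $k$ of its discovered arms $x$. By property 2, the fraction of arms exposed by some run is at most

$$d^{C_2k}\Bigl[\frac{2k}n+3^{2k}\Bigl(6e^{-kR^2/32}+\frac{11d}n\Bigr)\Bigr]\le0.05.$$

*Regret.* The expected number of nonzero rewards at arms with $|\langle x,x^*\rangle|<R/\sqrt d$ is at most $T\Delta^qR^qd^{-q/2}\le k/20$. Thus, with probability at least $0.85$, there are fewer than $k$ such rewards and $x^*$ is not exposed. On this event there are fewer than $2k$ discoveries in all, and $x^*$ is never discovered.

The probability of playing $x^*$ at least $T/2$ times without discovering it is at most $(1-\Delta^q)^{T/2}\le0.05$ for large $d$. Every other arm has gap at least $\Delta/4$. Hence $\mathbb ER_T\ge\Delta T/10$. Substituting $\Delta$ and fixing a worst $x^*$ proves the lemma. ∎

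## References

- V. Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- H. Esfandiari, A. Karbasi, A. Mehrabian, and V. Mirrokni. Regret bounds for batched bandits. *AAAI*, 2021.
- Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
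- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Y. Guo, Y. Shu, G. Zhuo, and T. Wang. Robust batched bandits. Preprint, 2025.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 1979.
- Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.
- A. M. Medina and S. Yang. No-regret algorithms for heavy-tailed linear bandits. *ICML*, 2016.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
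- N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.
- H. Shao, X. Yu, I. King, and M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.
- A. Tajdini, J. Scarlett, and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
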